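# LOWER BOUNDS FOR THE ERROR OF THE JACKKNIFE HISTOGRAM OF A SYMMETRIC STATISTIC

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* delete-$d$ jackknife; jackknife histogram; lower bound; normal approximation; sample quantile.

## ABSTRACT

Let $\hat\theta_n$ be a symmetric function of $n$ i.i.d. observations whose atoms have probabilities bounded away from one. Let $\varepsilon_n$ be the expected Kolmogorov error of its unstudentized delete-$d$ jackknife histogram, where $d$ is a fixed fraction of $n$. Two lower bounds are proved without smoothness, moment or tightness conditions. First, a rate $\varepsilon_n=O(n^{-\alpha})$, $\alpha>0$, is possible only if the law of $\hat\theta_n$ is within $O(n^{-\alpha}\log^3n)$ of a normal law. Second, $\varepsilon_n$ is at least a constant times $1/(n\log^2n)$. Examples show that both bounds are sharp up to logarithmic factors. A necessary and sufficient condition for consistency in this setting is also obtained.

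## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $F$ on a measurable space. For each $n$, let $\hat\theta_n$ be a real symmetric measurable function of $X=(X_1,\ldots,X_n)$, regarded as an estimator of a number $\theta$. The jackknife histogram estimates

$$H_n(t)=P[n^{1/2}(\hat\theta_n-\theta)\le t]$$

by recomputing the estimator with $d$ observations left out. In his study of sample quantiles, Shao (1987, Theorem 2) showed that, when $d$ is a fixed fraction of $n$, the histogram is consistent for every estimator satisfying

$$\hat\theta_n=\theta+\frac1n\sum_{i=1}^n\phi(X_i)+o_p(n^{-1/2}),\qquad E\phi(X_1)=0,\quad 0<E\phi^2(X_1)<\infty. \tag{1.1}$$

Rates are known for particular estimators. Wu (1990) obtained the rate $n^{-1/2}$ for the sample mean, and Shi (1991) gave an almost sure rate for sample quantiles. Converse results are known for the bootstrap of linear statistics (Giné and Zinn, 1989; Mammen, 1992). Mammen's result is the closest to ours. It states that the bootstrap of a linear statistic is consistent exactly when the normal approximation with estimated variance is.

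These results do not say what the histogram can achieve for a general estimator. It could conceivably capture a non-normal limit or an Edgeworth term, or converge very quickly for a well-chosen estimator.

We obtain limits on all of these possibilities when $d$ is a fixed fraction of $n$. Apart from symmetry, our only assumption on $\hat\theta_n$ is that no single value has probability close to one. Up to a logarithmic factor, the histogram cannot converge faster than the best normal approximation (Theorem 1). Its best possible rate, over all such estimators and all $F$, is $n^{-1}$ up to logarithmic factors (Theorem 2). It is consistent exactly when a triangular-array form of (1.1) holds (Theorem 3). We know of no earlier lower bounds on its error in this generality.

The three theorems rest on a finite-sample result (Theorem 4). Section 2 contains the statements and the proof of Theorem 1, and Section 3 the remaining proofs.

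## 2. THE MAIN RESULTS

Let $d=d(n)$ and $r=r(n)=n-d$, and put $q=r/n$ and $c=(d/r)^{1/2}$. Thus $1+c^2=1/q$. For a subset $s$ of $\{1,\ldots,n\}$ of size $r$, let $\hat\theta_s$ be the estimator $\hat\theta_r$ evaluated at $(X_i,\ i\in s)$. Let $s^*$ be uniform on these subsets and independent of $X$. We write $P_*$, $E_*$ and $\mathrm{Var}_*$ for operations conditional on $X$. The jackknife histogram is

$$J_n(t\mid X)=P_*[(nr/d)^{1/2}(\hat\theta_{s^*}-\hat\theta_n)\le t]. \tag{2.1}$$

We compare its error with that of the best normal approximation:

$$\Delta_n=\sup_t|J_n(t\mid X)-H_n(t)|,\qquad \varepsilon_n=E\Delta_n,\qquad \nu_n=\inf_{\mu\in\mathbb R,\,\sigma>0}\ \sup_t\Big|H_n(t)-\Phi\Big(\frac{t-\mu}\sigma\Big)\Big|.$$

Our basic condition is that, for a fixed $\kappa\in(0,1/2]$,

$$\kappa\le d/n\le1-\kappa\qquad\text{and}\qquad \sup_xP(\hat\theta_n=x)\le1-\kappa. \tag{2.2}$$

The second part excludes estimators such as $\hat\theta_n\equiv\theta$, for which $\Delta_n=0$. Throughout, $C$ denotes a positive constant depending only on $\kappa$, not always the same one. Shao's choice of $d$ is

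$$d=\lceil\lambda n\rceil+1,\qquad 0<\lambda<1\ \text{fixed}. \tag{2.3}$$

**Theorem 1:** Assume (2.3), and (2.2) for all large $n$. Let $\bar\varepsilon_n=\sup_{m\ge n}\varepsilon_m$. Then for all large $n$,

$$\bar\varepsilon_n\log^3(2/\bar\varepsilon_n)\ge \nu_n/C .$$

In particular, if $\varepsilon_n=O(n^{-\alpha})$ with $\alpha>0$, then $\nu_n=O(n^{-\alpha}\log^3n)$.

The bound is sharp apart from the logarithm. For the mean $\bar X$ of fair signs, $H_n$ has a jump of order $n^{-1/2}$, so $\nu_n$ is at least of this order. On the other hand, $J_n$ is a rescaled hypergeometric law with mean $0$ and variance $n(1-\bar X^2)/(n-1)$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). The Berry–Esseen theorem therefore gives $\varepsilon_n=O(n^{-1/2})$.

The next bound applies even if $\hat\theta_n$ is exactly normal.

**Theorem 2:** (i) Whenever (2.2) holds, $\varepsilon_n\ge 1/(Cn\log^2n)$.

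(ii) Let $F$ be uniform on $\{\pm1,\pm\sqrt2\}$, let $\theta=0$, and let $\hat\theta_n=\sum X_i/(n\sum X_i^2)^{1/2}$. If $\kappa\le d/n\le1-\kappa$, then $H_n\to\Phi$ and $\varepsilon_n=O(n^{-1}\log^{1/2}n)$.

The following result determines how far (1.1) can be weakened.

**Theorem 3:** Assume (2.2) for all large $n$. Then $\Delta_n\to_p0$ if and only if there are functions $\phi_n$, with $E\phi_n(X_1)=0$ and $0<\sigma_n^2=E\phi_n^2(X_1)<\infty$, such that

$$\hat\theta_n=\theta+\frac1n\sum_{i=1}^n\phi_n(X_i)+o_p(\sigma_nn^{-1/2}), \tag{2.4}$$

$$E[\phi_n^2(X_1)I(|\phi_n(X_1)|>\tau\sigma_nn^{1/2})]=o(\sigma_n^2)\quad\text{for each }\tau>0, \tag{2.5}$$

$$E[\phi_{r(n)}(X_1)-\phi_n(X_1)]^2=o(\sigma_n^2). \tag{2.6}$$

**Corollary 1:** Let $\hat\theta_n$ be the sample $p$-quantile of real observations, $0<p<1$. Suppose that $F$ is continuous at $\theta=F^{-1}(p)$ and that $\kappa\le d/n\le1-\kappa$. Put $Q(u)=F^{-1}(p+u)-\theta$. Then $\Delta_n\to_p0$ if and only if

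$$\lim_{u\downarrow0}Q(xu)/Q(u)=x\quad\text{for every real }x. \tag{2.7}$$

For instance, $Q(u)=u\log(1/|u|)$ near $0$ gives consistency although $F'(\theta)=0$.

Three remarks delimit these results. The constants $\mu$ and $\sigma$ in $\nu_n$ depend on $F$, so Theorem 1 does not say that the histogram is useless. Studentized or extrapolated histograms, such as that of Booth and Hall (1993), are not of the form (2.1) and are not covered. Finally, Theorems 1 and 3 fail if $r\to\infty$ and $r/n\to0$, because (2.1) is then consistent whenever $H_n$ has a continuous limit law (Politis and Romano, 1994).

We now state the finite-sample result. Let $\rho(Y,Y')$ be the Kolmogorov distance between the laws of $Y$ and $Y'$, and let $Z$ be standard normal.

**Theorem 4:** There is a $\delta_0>0$, depending only on $\kappa$, with the following property. Assume (2.2) and $\varepsilon_n\le\delta$, where $0<\delta\le\delta_0$, and put $\ell=\log(1/\delta)$. Then there are numbers $\mu$ and $\sigma>0$, statistics $V=V(X)$ and $g=g(X_1,\ldots,X_r)$, and a function $\phi$, with

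$$EV=E\phi(X_1)=0,\qquad EV^2=E\phi^2(X_1)=1,\qquad |V|\le C\ell^{1/2},$$

such that:

(a) $P[n^{1/2}(\hat\theta_n-\theta)\ne\mu+\sigma V]+P[n^{1/2}(\hat\theta_r-\theta)\ne(1+c)\mu+\sigma g]\le C\delta$;

(b) $E[V-n^{-1/2}\sum_{i\le n}\phi(X_i)]^2+E[g-n^{1/2}r^{-1}\sum_{i\le r}\phi(X_i)]^2\le C\delta\ell$;

(c) $E\phi^4(X_1)\le Cn\delta\ell^2$;

(d) $|Ee^{iuV}-e^{-u^2/2}|\le Cu^2\delta\ell^2$ for all real $u$, and $\rho(V,Z)\le\delta^{1/4}$.

We shall use Esseen's inequality (Feller, 1971, Section XVI.3): for $v,T>0$,

$$\rho(Y,vZ)\le C\int_0^T|Ee^{iuY}-e^{-v^2u^2/2}|\,\frac{du}u+\frac C{vT}. \tag{2.8}$$

Part (d) gives no information at frequencies above $\delta^{-1/2}$. To prove Theorem 1, we control these frequencies through the accuracy of the histogram at larger sample sizes.

**Proof of Theorem 1:** Put $\delta=\bar\varepsilon_n$, which is positive by Theorem 2(i), and $\ell=\log(1/\delta)$. Since $\nu_n\le1$, we may assume that $\delta$ is below any given constant depending on $\kappa$.

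Under (2.3), $r(m)$ tends to infinity with increments $0$ or $1$. Hence there are $n=n_0<n_1<\cdots$ with $r(n_{j+1})=n_j$. Put $q_j=n_j/n_{j+1}$ and $D_j=n_j^{1/2}(\hat\theta_{n_j}-\theta)$. Apply Theorem 4 at each $n_j$ with the same $\delta$, obtaining $\mu_j,\sigma_j,V_j$. Let $\psi_j$ be the characteristic function of $V_j$. A prime on a random variable denotes an independent copy.

At sample size $n_{j+1}$, evaluate $J$ and $H$ at $(t-q_j^{1/2}D_{j+1})/(1-q_j)^{1/2}$ and take expectations. This gives

$$\rho\big(D_j,\ q_j^{1/2}D_{j+1}+(1-q_j)^{1/2}D_{j+1}'\big)\le\delta.$$

By (a), there is then a constant $m_j$ such that

$$\rho(V_j,\ m_j+a_jV_{j+1}+b_jV_{j+1}')\le C\delta, \tag{2.9}$$

where $a_j=q_j^{1/2}\sigma_{j+1}/\sigma_j$ and $b_j=(1-q_j)^{1/2}\sigma_{j+1}/\sigma_j$. By (d), the laws $N(0,1)$ and $N(m_j,a_j^2+b_j^2)$ are within $C\delta^{1/4}$ of each other. Therefore

$$|m_j|+|a_j^2+b_j^2-1|\le C\delta^{1/4},\qquad a_j,b_j\in[\tau,1-\tau],\quad\text{where }\tau=\kappa/4. \tag{2.10}$$

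Both variables in (2.9) are bounded by $C\ell^{1/2}$. Integration by parts gives, for $u>0$,

$$|\psi_j(u)|\le|\psi_{j+1}(a_ju)|\,|\psi_{j+1}(b_ju)|+C_1u\delta\ell^{1/2}. \tag{2.11}$$

Let $T=(4C_1\delta\ell^{1/2})^{-1}$. We claim that

$$|\psi_j(u)|\le1/2\qquad\text{for all }j\text{ and }2\le u\le T. \tag{2.12}$$

On $[2,2/\tau]$ this follows from (d). Suppose that it holds for all $j$ on $[2,v]$, where $v\ge2/\tau$. If $v<u\le\min\{T,v/(1-\tau)\}$, then $a_ju$ and $b_ju$ lie in $[2,v]$, and (2.11) gives $|\psi_j(u)|\le1/4+1/4$. Induction proves (2.12).

Now put $w_*=(4\ell)^{-1/2}$ and start with the single term $V_0$. As long as the sum contains a term $wV_j$ with $w>w_*$, replace that term by $w(m_j+a_jV_{j+1}+b_jV_{j+1}')$, using new independent variables. By (2.9), each replacement changes the law of the sum by at most $C\delta$.

By (2.10), the procedure ends after at most $C\log\ell$ generations. The result is a constant plus $Y=\sum_{i=1}^kw_iY_i$, where the $Y_i$ are independent, each is distributed as some $V_j$, and

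$$\tau w_*<w_i\le w_*,\qquad v^2:=\sum w_i^2\in[1/2,2].$$

Thus $2\ell\le k\le C\ell$. There were $k-1$ replacements, so $\nu_n\le C\delta\ell+\rho(Y,vZ)$.

By (d), $|Ee^{iuY}-e^{-v^2u^2/2}|\le Cu^2\delta\ell^2$ for all $u$. Let $u_0=2/(\tau w_*)=4\ell^{1/2}/\tau$. For $u_0\le u\le T$, (2.12) gives $|Ee^{iuY}|\le2^{-k}\le\delta$, and also $e^{-v^2u^2/2}\le\delta$. From (2.8),

$$\rho(Y,vZ)\le C(\delta\ell^2u_0^2+\delta\log T+T^{-1})\le C\delta\ell^3.\qquad\square$$

## 3. SOME TECHNICAL PROOFS

We begin with Theorem 4 and work under its assumptions, decreasing $\delta_0$ finitely many times as needed. Constants implied by $O(\cdot)$ in its proof depend only on $\kappa$.

Put $D=n^{1/2}(\hat\theta_n-\theta)$, $D_s=n^{1/2}(\hat\theta_s-\theta)$ and $s_0=\{1,\ldots,r\}$. Let $D'$ be a copy of $D$ independent of $X$. Then $\Delta=\Delta_n$ is the Kolmogorov distance between the conditional laws, given $X$, of $D_{s^*}$ and $D+cD'$. This distance and the assertions of Theorem 4 are invariant under

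$$D\mapsto (D-m)/K,\qquad D_s\mapsto (D_s-(1+c)m)/K,\qquad K>0. \tag{3.1}$$

We may therefore assume that $0$ is a median of $D$. Let $G(t)=P(|D|>t)$.

We need the following case of Finner's (1992) inequality. If $Y_s\ge0$ is a function of $(X_i,\ i\in s)$ for each $s$ of size $r$, and $k=\binom{n-1}{r-1}$, then

$$E\prod_sY_s^{1/k}\le\prod_s(EY_s)^{1/k}. \tag{3.2}$$

The bound on $h$ derived from it below is of the type given by Gavinsky et al. (2015).

**Lemma 1:** There are constants $\eta\in(0,\kappa/4]$ and $\Lambda,\beta,C_0>1$, depending only on $\kappa$, such that $t\ge0$ and $G(t)\le\eta$ imply

$$G(\Lambda^jt)\le\max\{G(t)^{\beta^j},\,C_0\delta\},\qquad j=0,1,\ldots.$$

**Proof:** Suppose that $G(t)\le\kappa/4$. Let $I_s=I(|D_s|>(1+c)t)$ and $h=E_*I_{s^*}$. Comparison with $D+cD'$ gives

$$EI_s=Eh\le a:=2G(t)+2\delta<1. \tag{3.3}$$

Take $Y_s=a^{-I_s}$ in (3.2). Since $EY_s\le2$ and $\binom nr/k=1/q$, we get $Ea^{-h/q}\le2^{1/q}$. As $q\le1-\kappa$, Markov's inequality yields

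$$P(h\ge1-\kappa/2)\le2^{1/\kappa}a^{1+\kappa/2}.$$

If $|D|>(1+2c)t$ and $\Delta\le\kappa/8$, then $h\ge P(|D'|\le t)-2\Delta\ge1-\kappa/2$. Also $P(\Delta>\kappa/8)\le8\delta/\kappa$. With $\Lambda=1+2\kappa^{-1/2}$, it follows that

$$G(\Lambda t)\le C_0\max\{G(t)^{1+\kappa/2},\delta\}$$

for some $C_0>1$. Choose $\beta=1+\kappa/4$, $\eta\le\kappa/4$ with $C_0\eta^{\kappa/4}\le1$, and $\delta_0\le\eta/C_0$. Then $G(t)\le\eta$ implies $G(\Lambda t)\le\max\{G(t)^\beta,C_0\delta\}\le\eta$, and we can iterate. $\square$

**Proof of Theorem 4:**

*Step 1. Truncation.* Let $K=\inf\{t\ge0:G(t)\le\eta\}$. By (2.2), $G(0)\ge\kappa>\eta$, so $K>0$. By (3.1) we may take $K=1$. Then $G(1)\le\eta\le P(|D|\ge1)$, and Lemma 1 gives

$$G(t)\le\max\{\exp[-(t/\Lambda)^\gamma],\,C_0\delta\},\qquad t\ge1,\quad \gamma=\log\beta/\log\Lambda. \tag{3.4}$$

Let $M$ be the smallest number $\ge1$ with $G(M)\le C_0\delta$. Then $M\le\Lambda\ell^{1/\gamma}$. In particular,

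$$\zeta:=M^4\delta$$

is as small as we please if $\delta_0$ is small.

Let $[x]_M=\max\{-M,\min(x,M)\}$, and let $\mu$ and $\sigma^2$ be the mean and variance of $[D]_M$. By (3.4), $E[D]_M^4\le C$. Since $0$ is a median, $P(|[D]_M-[D']_M|\ge1)\ge\eta/2$, so $\sigma^2\ge\eta/4$. Define

$$V=\frac{[D]_M-\mu}\sigma,\qquad g_s=\frac{[D_s]_{(1+c)M}-(1+c)\mu}\sigma,\qquad g=g_{s_0},\qquad U=E_*g_{s^*}.$$

These variables are bounded by $CM$, and $EV^4\le C$. Part (a) follows from the choice of $M$ and (3.3).

Let $\Gamma$ be the Kolmogorov distance between the conditional laws of $g_{s^*}$ and $V+cV'$. Truncation does not increase Kolmogorov distance. Moreover $[D+cD']_{(1+c)M}=[D]_M+c[D']_M$ when $|D|,|D'|\le M$. Hence

$$\Gamma\le\Delta+I(|D|>M)+G(M),\qquad E\Gamma^2\le E\Gamma\le C\delta.$$

For smooth $f$, integration by parts gives

$$|E_*f(g_{s^*})-E_*f(V+cV')|\le\Gamma\int_{-CM}^{CM}|f'(x)|\,dx. \tag{3.5}$$

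Taking powers for $f$, we obtain

$$|U-V|\le CM\Gamma,\qquad|\mathrm{Var}_*g_{s^*}-c^2|\le CM^2\Gamma, \tag{3.6}$$

$$E[U^ig^j]=E[V^i(V+cV')^j]+O(M^{i+j}\delta),\qquad i+j\le4. \tag{3.7}$$

Here and below we use exchangeability: in an expectation against a symmetric function of $X$, an average over $s^*$ may be replaced by the value at $s_0$.

*Step 2. The linear part.* Let $v_k$ be the variance of the part of order $k$ in Hoeffding's decomposition of $g$. Since $U$ is the U-statistic with kernel $g$, we have (Hoeffding, 1948)

$$\mathrm{Var}\,g=\sum_{k=1}^r v_k,\qquad \mathrm{Var}\,U=\sum_{k=1}^r\frac{\binom rk}{\binom nk}v_k\le\sum_{k=1}^rq^kv_k.$$

This comparison also underlies the maximal correlation inequality of Dembo, Kagan and Shepp (2001). By (3.7), $\mathrm{Var}\,U=1+O(M^2\delta)$ and $\mathrm{Var}\,g=1/q+O(M^2\delta)$. Hence

$$q(1-q)\sum_{k\ge2}v_k\le q\,\mathrm{Var}\,g-\mathrm{Var}\,U\le CM^2\delta,$$

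and $a:=(qv_1)^{1/2}=1+O(M^2\delta)$. Put

$$\phi(x)=\frac r{an^{1/2}}\{E(g\mid X_1=x)-Eg\}.$$

Then $E\phi=0$, $E\phi^2=1$ and $|\phi|\le CMn^{1/2}$. Write

$$A=n^{-1/2}\sum_{i\le r}\phi(X_i),\qquad B=n^{-1/2}\sum_{r<i\le n}\phi(X_i),\qquad L=A+B.$$

Let $\tilde g_s=(g_s-Eg)/a$, and define $R_s$ by $\tilde g_s=n^{1/2}r^{-1}\sum_{i\in s}\phi(X_i)+R_s$. With $R=R_{s_0}$ and $\bar R=E_*R_{s^*}$,

$$\tilde g:=\tilde g_{s_0}=A/q+R,\qquad\tilde U:=E_*\tilde g_{s^*}=L+\bar R,$$

$$ER=E(RA)=0,\qquad E\bar R^2\le ER^2\le CM^2\delta. \tag{3.8}$$

Since $Eg=O(M\delta)$, we also have

$$|\tilde g-g|\le CM^2\delta(1+|g|),\qquad|\tilde U-U|\le CM^2\delta(1+|U|). \tag{3.9}$$

By (3.6), (3.8) and (3.9), the left side of (b) is at most $CM^2\delta$.

*Step 3. Fourth moments.* We first show that

$$E\bar R^4\le ER^4\le C\zeta. \tag{3.10}$$

Since $|\tilde g|\le CM$, we have $P(|A|>CM)\le P(|R|>M)\le C\delta$. The summands of $A$ are independent, centered and bounded by some $b\le CM$, with total variance at most one. Let $A^\#$ be the largest absolute partial sum. The inequalities of Ottaviani and Hoffmann-Jørgensen (Ledoux and Talagrand, 1991, Chapter 6) give

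$$P(A^\#>t+2)\le2P(|A|>t),\qquad P(A^\#>3t+b)\le P(A^\#>t)^2.$$

Thus $P(|R|>C_2M)\le C\delta^2$ for some constant $C_2$. Expanding $EA^8$ shows that $ER^8\le CM^8$. Therefore

$$ER^4\le C_2^2M^2ER^2+\{ER^8\,P(|R|>C_2M)\}^{1/2}\le C\zeta,$$

which proves (3.10).

Let $S^2$ be the sample variance of $\phi(X_1),\ldots,\phi(X_n)$, with divisor $n-1$. The linear part of $\tilde g_{s^*}$ has conditional variance $c^2S^2$. By (3.6) and the triangle inequality for standard deviations,

$$(S-1)^2\le C\{E_*R_{s^*}^2+M^2(\Gamma+\delta)\}.$$

Since $(S^2-1)^2\le8(S-1)^2+2(S-1)^4$, (3.8) and (3.10) give

$$\frac{E\phi^4-1}n+\frac2{n(n-1)}=E(S^2-1)^2\le C\zeta. \tag{3.11}$$

Next we compute three fourth moments in two ways. Put

$$k=EV^4-3,\qquad x=(E\phi^4-3)/n,\qquad y=E(RA^3).$$

By (3.7) and (3.9), up to errors $O(\zeta)$,

$$E\tilde U^4=3+k,\qquad E\tilde g^4=3q^{-2}+(1+c^4)k,\qquad E\tilde U^2\tilde g^2=3+c^2+k. \tag{3.12}$$

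Note that $|A|\le CM+|R|$ and $|L|\le CM+|\bar R|$. Hence any monomial of degree four in $A,L,R,\bar R$ with at least two factors from $R,\bar R$ has absolute expectation $O(\zeta)$. For the other terms, (3.8) and the independence of $B$ from $(A,R)$ give

$$EL^4=3+x,\qquad EA^4=3q^2+qx,\qquad q^{-2}E(L^2A^2)=3+c^2+x/q,$$

$$E(\bar RL^3)=E(RL^3)=y,\qquad E(RAL^2)=y,\qquad E(\bar RL)=0.$$

Also, by (3.11) and the Cauchy–Schwarz inequality,

$$q^{-2}E(\bar RLA^2)=E[\bar RL(L^2+c^2S^2)]=y+c^2E[\bar RL(S^2-1)]=y+O(\zeta).$$

Expanding the left sides of (3.12), we obtain, up to errors $O(\zeta)$,

$$k=x+4y,\qquad q^3(1+c^4)k=x+4y,\qquad k=(x+2y)/q+2y.$$

Now $q^3(1+c^4)=q\{q^2+(1-q)^2\}\le1-\kappa$, so the first two relations give $x+4y=O(\zeta)$. The first and third give $c^2(x+2y)=O(\zeta)$. Hence $x=O(\zeta)$. Together with (3.11), this yields

$$\frac1n\le\frac{E\phi^4}n=\frac32\cdot\frac{E\phi^4-1}n-\frac x2\le C\zeta. \tag{3.13}$$

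In particular, we may assume that $n\ge4$.

*Step 4. The characteristic function.* Let $\psi(u)=Ee^{iuV}$. We derive an approximate functional equation for $\psi$ and iterate it, in the spirit of Pólya's (1923) characterization of the normal law. It suffices to take $u>0$.

The function $f(x)=e^{iux}-1-iux$ satisfies $|f'(x)|\le u^2|x|$. Since $V$, $\tilde U$ and $\tilde g$ are centered, applying (3.5), (3.6) and (3.9) to $f$ gives

$$E e^{iu\tilde U}=\psi(u)+O(u^2M^2\delta),\qquad Ee^{iu\tilde g}=\psi(u)\psi(cu)+O(u^2M^2\delta).$$

Put $\chi=E\exp\{iun^{-1/2}\phi(X_1)\}$ and $\xi=iuE(Re^{iuA})$. By exchangeability and independence, $iuE(\bar Re^{iuL})=\chi^d\xi$. Taylor's formula and (3.8) therefore give

$$Ee^{iu\tilde U}=\chi^n+\chi^d\xi+O(u^2M^2\delta),\qquad Ee^{iuq\tilde g}=\chi^r+q\xi+O(u^2M^2\delta).$$

The first-order term $\xi$ can be eliminated between these equations. With $\omega=e^{-u^2/(2n)}$, the result is

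$$\psi(u)-\omega^n=q^{-1}\chi^d\{\psi(qu)\psi(qcu)-\omega^r\}+\Pi(\chi)+O(u^2M^2\delta), \tag{3.14}$$

where $\Pi(z)=z^n-\omega^n+q^{-1}z^d(\omega^r-z^r)$. Note that

$$\Pi(\omega)=0,\qquad\Pi'(z)=(nd/r)z^{d-1}(\omega^r-z^r).$$

By (3.13), $1\le E|\phi|^3\le(E\phi^4)^{1/2}\le C(n\zeta)^{1/2}$. Hence both $\chi$ and $\omega$ equal $1-u^2/(2n)+O(\zeta^{1/2}u^3/n)$. For a large enough constant $C_3$ and $u\le u_1:=\zeta^{-1/2}/C_3$, both have modulus at most $e^{-u^2/(4n)}$. Integrating $\Pi'$ along the segment from $\omega$ to $\chi$ gives

$$|\Pi(\chi)|\le n^2|\chi-\omega|^2e^{-u^2(n-2)/(4n)}\le C\zeta u^6e^{-u^2/8}.$$

Let $w(u)=|\psi(u)-e^{-u^2/2}|/u^2$. Since $\omega^r=e^{-(qu)^2/2}e^{-(qcu)^2/2}$ and $qc^2=1-q$, (3.14) implies

$$w(u)\le qw(qu)+(1-q)w(qcu)+CM^2\delta+C\zeta u^4e^{-u^2/8},\qquad u\le u_1. \tag{3.15}$$

Both $q$ and $qc$ are at most $1-\kappa$. The increasing function $f_0(u)=u^2/(1+u^2)$ satisfies

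$$f_0(u)-f_0((1-\kappa)u)\ge\kappa u^2/(1+u^2)^2.$$

For a large enough $C_4$, the function $w-C_4\zeta f_0$ therefore satisfies (3.15) without the last term. Let $W(t)$ be its supremum over $(0,t]$. Then

$$W(t)\le W((1-\kappa)t)+CM^2\delta,\qquad t\le u_1.$$

Also $W(\delta)\le C\delta$, because $V$ is standardized and $E|V|^3\le C$. After $O(\ell)$ iterations we get $W(u_1)\le CM^2\delta\ell$. For $u>u_1$, we have $w(u)\le2/u_1^2\le C\zeta$. Thus

$$\sup_{u>0}w(u)\le C\delta(M^4+M^2\ell). \tag{3.16}$$

*Step 5. The size of $M$.* Recall that $M\le\Lambda\ell^{1/\gamma}$. By (3.16) and (2.8) with $T=\delta^{-1/3}$, we have $\rho(V,Z)\le\delta^{1/4}$ if $\delta_0$ is small. Consequently,

$$P(|V|>\ell^{1/2})\le3\delta^{1/4}\le\delta^{1/5}\le\eta.$$

Put $t_1=1+|\mu|+\sigma\ell^{1/2}\le C\ell^{1/2}$. If $M>t_1$, then $G(t_1)=P(|[D]_M|>t_1)\le\delta^{1/5}$. Apply Lemma 1 with a fixed $j$ such that $\beta^j\ge5$. It gives $G(\Lambda^jt_1)\le C_0\delta$, so $M\le\Lambda^jt_1$ by the minimality of $M$.

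In either case, $M\le C\ell^{1/2}$. Parts (b), (c) and (d) now follow from Step 2, (3.13) and (3.16). $\square$

The example in Theorem 2 requires a second lemma. Its use of Diophantine approximation follows Bobkov (2018), who treats identically distributed summands.

**Lemma 2:** Let $Y_1$ and $Y_2$ be independent. Suppose that each is a sum of at most $n$ independent Bernoulli variables, with variance at least $\tau n$ and third cumulant at most $bn^{1/2}$ in absolute value. Then $Y=Y_1+\sqrt2Y_2$ is within $O((b+\log^{1/2}n)/n)$, in Kolmogorov distance, of the normal law with the same mean and variance. The implied constant depends only on $\tau>0$.

**Proof:** In this proof, constants depend only on $\tau$. Let $v^2=\mathrm{Var}\,Y$ and $\psi(t)=Ee^{it(Y-EY)}$. For $0<t\le t_0$, with $t_0$ a small constant,

$$\log\psi(t)=-v^2t^2/2+O(\min\{bn^{1/2},n\}t^3+nt^4).$$

Hence $|\psi(t)-e^{-v^2t^2/2}|\le C(bn^{1/2}t^3+nt^4)e^{-nt^2/C}$. This range contributes $O((b+1)/n)$ to (2.8).

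For integers $k\ne0$ and $l$, we have $|k\sqrt2-l|\ge1/(C|k|)$. Considering the integers nearest to $t/(2\pi)$ and $\sqrt2t/(2\pi)$, we find that

$$\sin^2(t/2)+\sin^2(\sqrt2t/2)\ge1/(Ct^2),\qquad t\ge t_0.$$

Since $|Ee^{itY_j}|\le\exp\{-2\,\mathrm{Var}(Y_j)\sin^2(t/2)\}$, it follows that $|\psi(t)|\le e^{-n/(Ct^2)}$ for $t\ge t_0$. Take $T$ to be a small constant times $(n/\log n)^{1/2}$. Then $|\psi|\le n^{-2}$ on $[t_0,T]$, and (2.8) gives the assertion. $\square$

**Proof of Theorem 2:** (i) Let $\delta=a/(n\log^2n)$ with $a>0$ small, and suppose that $\varepsilon_n\le\delta$. By Theorem 4(c),

$$1\le E\phi^4\le Cn\delta\log^2(1/\delta)\le Ca\log^2(1/a).$$

This is false for a sufficiently small $a$ depending only on $\kappa$.

(ii) For $j=1,2$, let $n_j$ be the number of observations of modulus $\sqrt j$, and let $t_j$ be the average of their signs. Put $b=1+n^{1/2}(|t_1|+|t_2|)$. Let $\Omega$ be the event that $n_j\ge n/3$ and $|t_j|\le1/2$ for both $j$. Then $P(\Omega^c)=O(1/n)$ and $E[b^2I(\Omega)]=O(1)$.

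Given $n_1$ and $n_2$, the signs are independent and fair, and $n^{1/2}\hat\theta_n$ has mean $0$ and variance $1$. By Lemma 2,

$$\sup_t|H_n(t)-\Phi(t)|=O(n^{-1}\log^{1/2}n). \tag{3.17}$$

Now fix $X\in\Omega$. Let $m_j$ be the number of observations of modulus $\sqrt j$ in $s^*$, and write $m_1=qn_1+nz$ and $m_2=qn_2-nz$. Then $E_*z=0$ and $E_*z^2\le1/n$.

Given $z$, the numbers $Y_j$ of positive observations drawn from the two groups are independent hypergeometric variables, with

$$\mathrm{Var}\,Y_j=\frac{m_j(n_j-m_j)(1-t_j^2)}{4(n_j-1)},\qquad E(Y_j-EY_j)^3=-t_j\frac{n_j-2m_j}{n_j-2}\mathrm{Var}\,Y_j.$$

By the Bernoulli representation recalled after Theorem 1, Lemma 2 applies when $|z|\le\kappa/6$. For such $z$, the conditional law of $(nr/d)^{1/2}(\hat\theta_{s^*}-\hat\theta_n)$ is thus within $O((b+\log^{1/2}n)/n)$ of $N(\mu(z),v(z))$, where

$$\mu(z)=\Big(\frac{nr}d\Big)^{1/2}\Big\{\frac{m_1t_1+\sqrt2m_2t_2}{[r(m_1+2m_2)]^{1/2}}-\hat\theta_n\Big\},\qquad v(z)=\frac{4n(\mathrm{Var}\,Y_1+2\,\mathrm{Var}\,Y_2)}{d(m_1+2m_2)}.$$

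Regard these expressions as functions of real $z\in[-\kappa/6,\kappa/6]$. Substitution gives $\mu(0)=0$ and $v(0)=1+O(b^2/n)$. The first two derivatives of $\mu$ are $O(b)$, those of $v$ are $O(1)$, and $v$ is bounded away from $0$ and $\infty$. Hence, uniformly in $t$,

$$\Phi\big((t-\mu(z))/v(z)^{1/2}\big)=\Phi(t)+a_tz+O(b^2z^2+b^2/n),$$

where $a_t=O(b)$ does not depend on $z$. Both $P_*(|z|>\kappa/6)$ and $E_*[zI(|z|\le\kappa/6)]$ are $O(1/n)$. Averaging over $z$ therefore gives

$$\sup_t|J_n(t\mid X)-\Phi(t)|=O((b^2+\log^{1/2}n)/n)\quad\text{on }\Omega.$$

Take expectations and use (3.17). $\square$

**Proof of Theorem 3:** For sufficiency we follow the proof of Shao's Theorem 2. By (2.6), and by (2.4) at the sizes $r$ and $n$,

$$\Big(\frac{nr}d\Big)^{1/2}\frac{\hat\theta_s-\hat\theta_n}{\sigma_n}=\Big(\frac{nr}d\Big)^{1/2}\frac1{\sigma_n}\Big\{\frac1r\sum_{i\in s}\phi_n(X_i)-\frac1n\sum_{i=1}^n\phi_n(X_i)\Big\}+\alpha_s,$$

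where $\alpha_{s_0}\to_p0$. By exchangeability, $P_*(|\alpha_{s^*}|>\tau)\to_p0$ for each $\tau>0$.

By (2.5), the sample variance of the numbers $\phi_n(X_i)/\sigma_n$ tends to $1$ in probability, and their largest modulus is $o_p(n^{1/2})$. When $r/n$ is bounded away from $0$ and $1$, these two conditions suffice for the central limit theorem for sampling without replacement (Hájek, 1960). Hence $J_n(\sigma_nt\mid X)\to\Phi(t)$ uniformly in $t$, in probability. By Lindeberg's theorem, $H_n(\sigma_nt)\to\Phi(t)$ uniformly as well.

Conversely, suppose that $\Delta_n\to_p0$, so that $\varepsilon_n\to0$. Apply Theorem 4 with $\delta=\varepsilon_n$. Write $\mu_n,\sigma_n$ for $\mu,\sigma$, and put $\phi_n=\sigma\phi$. Part (c) implies (2.5). By (a) and (b),

$$n^{1/2}(\hat\theta_n-\theta)=\mu_n+n^{-1/2}\sum_{i\le n}\phi_n(X_i)+o_p(\sigma_n). \tag{3.18}$$

Put

$$Y_n=r^{-1/2}\sum_{i\le r}\phi_n(X_i)/\sigma_n,\qquad\tilde Y_n=r^{-1/2}\sum_{i\le r}\phi_r(X_i)/\sigma_r.$$

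Both tend in law to $N(0,1)$ and have second moment one, so their squares are uniformly integrable. Theorem 4 at size $n$ and (3.18) at size $r$ give two expansions of the same variable:

$$r^{1/2}(\hat\theta_r-\theta)=\gamma_n\mu_n+\sigma_n\{Y_n+o_p(1)\}=\mu_r+\sigma_r\{\tilde Y_n+o_p(1)\},$$

where $\gamma_n=q^{1/2}+(1-q)^{1/2}$. By convergence of types,

$$\sigma_r/\sigma_n\to1,\qquad(\mu_r-\gamma_n\mu_n)/\sigma_n\to0.$$

Hence $Y_n-\tilde Y_n\to0$ in probability, and therefore in $L^2$. This gives (2.6).

Finally, $\gamma_n$ is bounded below by a constant greater than one. Thus $b_n=|\mu_n|/\sigma_n$ satisfies $b_n\le\vartheta b_{r(n)}+o(1)$ for some $\vartheta<1$. Since $r(n)<n$, induction shows that $b_n$ is bounded. Since $r(n)\to\infty$, we get $\limsup b_n\le\vartheta\limsup b_n$. So $b_n\to0$, and (3.18) becomes (2.4). $\square$

**Proof of Corollary 1:** Here $F(\theta)=p$. Hence $Q(u)>0$ for $u>0$, and $P(\hat\theta_n\le\theta)\to1/2$. After decreasing $\kappa$ if necessary, (2.2) holds for large $n$.

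Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform. Then $\hat\theta_n-\theta=Q(n^{-1/2}Z_n)$, where $p+n^{-1/2}Z_n$ is the sample $p$-quantile of the $U_i$. By Ghosh (1971),

$$Z_n=n^{-1/2}\sum_{i=1}^n\{p-I(X_i\le\theta)\}+o_p(1).$$

If (2.7) holds, it holds locally uniformly in $x$, because $Q$ is monotone. Then (2.4)–(2.6) hold with $\phi_n(x)=n^{1/2}Q(n^{-1/2})\{p-I(x\le\theta)\}$.

Conversely, if $\Delta_n\to_p0$, Theorem 3 provides $a_n>0$ such that $Q(n^{-1/2}Z_n)/a_n$ and $Z_n$ have the same normal limit. As in Smirnov's (1949) theory of central order statistics, monotonicity then forces $Q(n^{-1/2}x)/a_n\to x$ for each $x$, and hence locally uniformly. Taking $n=\lceil u^{-2}\rceil$ gives (2.7). $\square$
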